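\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}

\title{The Number of Nodes Needed to Achieve\\ Linear Separability with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Suppose that two finite classes split into $L_1$ and $L_2$ parts, such that parts from different classes have disjoint convex hulls. Two hidden layers with $L_1L_2+L_1$ nodes are known to make the classes linearly separable, for ReLU and sigmoid activations alike. We determine what one hidden layer needs. For the sigmoid, tanh, softplus, ELU, SiLU and GELU, the worst case over all sample sizes, dimensions and margins lies between $\frac12\binom{L_1+L_2}{L_1}$ and $\binom{L_1+L_2}{L_1}-1$ nodes. The lower bound allows all real weights and comes from a theorem on sums of arbitrary ridge functions. For the ReLU and leaky ReLU no fixed number of nodes suffices, already when $L_1=2$ and $L_2=3$. Among activation functions definable in an o-minimal structure, these are the only two behaviours. The number of nodes has the order of the binomial coefficient if networks of bounded size can approximate the exponential function, and it is unbounded otherwise.

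\medskip
\noindent\textbf{Keywords:} Linear separability, disjoint convex hull decomposition, ridge functions, activation functions, lower bounds.

\section{Introduction}

The size of a network that classifies a dataset ought to depend on the structure of the data rather than on the number of points. \citet{an2015} made this precise by splitting the two classes into $L_1$ and $L_2$ parts, such that each part of one class is linearly separable from each part of the other. They showed that two ReLU layers, with $L_1L_2$ and $L_1$ nodes, then make the classes linearly separable. \citet{troost2018} obtained the same bound for increasing activation functions with a left asymptote. They concluded that this theory gives no reason to prefer the ReLU, and they asked how many layers and nodes are both necessary and sufficient for a given activation function.

We answer this question for one hidden layer, in terms of the same two numbers. Universal approximation guarantees that one layer separates any particular dataset, but it gives no bound in $L_1$ and $L_2$. Let $N_f(L_1,L_2)$ be the least number of nodes with activation function $f$ that is enough for all datasets with such a decomposition. For the sigmoid and the other usual activations with an exponential or Gaussian tail, we prove
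\begin{equation}\label{eq:main}
\frac12\binom{L_1+L_2}{L_1}\;\le\; N_f(L_1,L_2)\;\le\;\binom{L_1+L_2}{L_1}-1 .
\end{equation}
With $L$ parts in each class, one layer thus needs $\Theta(4^L/\sqrt L)$ nodes, where two layers need at most $L^2+L$. For the ReLU we prove $N_f(2,3)=\infty$, although nine sigmoid nodes always suffice in that case. We also identify the property of $f$ that decides between these outcomes.

Earlier results on one hidden layer are of a different kind. The bounds of \citet{baum1988} grow with the number of points. \citet{brightwell1996} found planar regions that one layer of threshold units cannot compute, and \citet{liu2026} give unbounded classes that one ReLU layer cannot separate. \citet{lee2024} bound the widths of ReLU networks through covers of the data by polytopes. Exponential gaps between one and two hidden layers are known for approximation in mean square \citep{eldan2016,daniely2017,safran2026}. Such bounds do not apply to linear separability, which only asks for the correct sign. We know of no published lower bound that is superpolynomial in $L_1+L_2$ for sigmoid networks with unrestricted weights.

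The upper bound in \eqref{eq:main} is short and combines two known ideas. One is the elimination of candidates by pairwise classifiers \citep{platt2000}. The other is the use of rapidly growing weights to encode a sequence of threshold tests, as is done for decision lists \citep{hansen2015,dicicco2024}. Our main contributions are the lower bound and the classification of activation functions. For the lower bound we find finitely supported measures on the two classes that have equal projections on all weight vectors. Configurations with cancelling projections are classical in ridge interpolation \citep{braess1993}. Here their signs are prescribed by the classes, and their size must be bounded independently of the weights. Our approach is inspired by the positivity criterion of \citet{emt2003} for modules over polynomial rings, although we do not use their theorem.

Section~\ref{sec:upper} contains the definitions and the upper bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:dich} classifies the activation functions. Section~\ref{sec:cor} treats the common activation functions, and Section~\ref{sec:concl} discusses what remains open.

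\section{Achieving linear separability in one layer}\label{sec:upper}

We write $C(X)$ for the convex hull of $X$ and $[m]=\{1,\dots,m\}$. The first definition is adapted from \citet{an2015}.

\begin{defn}
Finite sets $X_1,X_2\subset\R^n$ have a disjoint convex hull decomposition of \textbf{type} $(L_1,L_2)$, where $L_1,L_2\ge1$, if $X_1=\bigcup_{i=1}^{L_1}X_1^i$ and $X_2=\bigcup_{j=1}^{L_2}X_2^j$ with $C(X_1^i)\cap C(X_2^j)=\emptyset$ for all $i,j$. Parts may be empty.
\end{defn}

\begin{defn}
An \textbf{$f$-network} with $m$ nodes is a function $F(x)=c_0+\sum_{k=1}^m c_kf(\ell_k(x))$ with real $c_k$ and affine $\ell_k$. It \textbf{separates} $X_1$ and $X_2$ if $F<0$ on $X_1$ and $F>0$ on $X_2$. We let $N_f(L_1,L_2)$ be the least $m$ such that all sets of type $(L_1,L_2)$, in every dimension, can be separated with $m$ nodes. We let $r(f)$ be the least $r$ such that $\exp:\R\to\R$ is a pointwise limit of a sequence of $f$-networks with $r$ nodes. Either number is $\infty$ if no such integer exists.
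\end{defn}

A separating $F$ exists exactly when some hidden layer with $m$ nodes maps $X_1$ and $X_2$ to linearly separable sets.

\begin{thm}\label{thm:upper}
If $r(f)<\infty$, then $N_f(L_1,L_2)\le r(f)\left(\binom{L_1+L_2}{L_1}-1\right)$.
\end{thm}
\begin{proof}
Choose affine functions $\ell_{ij}$ that are negative on $X_1^i$, positive on $X_2^j$, and nonzero at every data point. For $a\in[L_1]$ and $b\in[L_2]$ put $G_{0,b}=1$, $G_{a,0}=-1$ and
\[
G_{a,b}=\exp(t_{ab}\ell_{ab})\,G_{a-1,b}+G_{a,b-1}.
\]
We choose $t_{ab}$ inductively so that $G_{a,b}$ is negative on $X_1^1,\dots,X_1^a$ and positive on $X_2^1,\dots,X_2^b$. Let $x$ lie in one of these parts. If $\ell_{ab}(x)>0$, then $x\notin X_1^a$. So $G_{a-1,b}(x)$ has the correct sign, and the first term dominates for large $t_{ab}$. If $\ell_{ab}(x)<0$, then $x\notin X_2^b$. So $G_{a,b-1}(x)$ has the correct sign, and the second term dominates. There are finitely many points, so one $t_{ab}$ serves for all of them.

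By Pascal's rule, $G_{L_1,L_2}$ is a signed sum of $\binom{L_1+L_2}{L_1}$ exponentials of affine functions. One of them is constant. Replacing each of the others by a sufficiently good approximation with $r(f)$ nodes preserves the signs on the data.
\end{proof}

A lower bound on $N_f$ needs some assumption on $f$. If $f$ runs through all rational polynomials on successive unit intervals, in the manner of \citet{maiorov1999}, then one node separates any two disjoint finite sets. We call $f$ \textbf{tame} if it is definable in an o-minimal expansion of the real field. All activation functions named in this paper are tame \citep{wilkie1996,speissegger1999}. We use two standard facts about definable families, such as the family of $f$-networks with $m$ nodes.
\begin{itemize}
\item[(T1)] In a definable family of subsets of $\R$, the number of boundary points is uniformly bounded. In a definable family of functions on $\R$, each function is $C^2$ outside a finite set of uniformly bounded size \citep[Chapters 3 and 7]{dries1998}.
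\item[(T2)] A definable family of subsets of $[-1,1]^n$ has finite VC dimension \citep{laskowski1992}. Hence, for every $\varepsilon>0$, some finite set meets all members of volume at least $\varepsilon$ \citep{haussler1987}.
\end{itemize}

\section{A general lower bound}\label{sec:lower}

The data points in this section are matrices $x\in\R^E$, where $E=[a]\times[b]$. We label them by
\[
\sigma(x)=\begin{cases}-1&\text{if some row of $x$ has all entries}\le0,\\ +1&\text{if some column of $x$ has all entries}>0,\\ 0&\text{otherwise.}\end{cases}
\]
The entry $x_{ij}$ separates the matrices with nonpositive row $i$ from those with positive column $j$. Finite sets with labels $-1$ and $+1$ therefore have type $(a,b)$. Filling a row with positive entries leaves the labelling of size $(a-1,b)$. Filling a column with nonpositive entries leaves the labelling of size $(a,b-1)$. Here $\sigma=1$ if no rows remain, and $\sigma=-1$ if no columns remain.

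A function $G$ with values in an ordered vector space is \textbf{consistent} on a set if $\sigma G\ge0$ there. We call $(a,b)$ \textbf{large} if $a,b\ge2$ and $a+b\ge5$. We write $Q_N=\{-N,\dots,N\}^E$ and $\mathbf 1_e$ for the unit vector of $e\in E$. The shift is $S_eG(x)=G(x+\mathbf 1_e)$, and $\Delta_e=S_e-1$.

The idea of the proof is as follows. After rescaling the coordinates, every weight vector is close to a coordinate axis. A unit step in any other coordinate then affects that node in the same way as a tiny translation. If tiny translations hardly change the network, it resembles a sum of functions that are each polynomial in all coordinates but one. Lemma~\ref{lem:slow} rules this out. Otherwise it resembles a sum of exponentials, whose terms are counted in Lemma~\ref{lem:modes}. Lemma~\ref{lem:config} makes this alternative exact.

We begin with the first case. For $W\subseteq E$ let $\chi_W(z)=\prod_{e\in W}z_e$. The next lemma is a form of an observation of \citet{minsky1969}.

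\begin{lem}\label{lem:poly}
If $ab\ge2$, a real polynomial that is consistent on $\Z^E$ is zero.
\end{lem}
\begin{proof}
Suppose it is nonzero. Every open orthant contains integer points where its lexicographically leading term dominates. So some $\pm\chi_W$ agrees with $\sigma$ at all $z\in\{\pm1\}^E$ with $\sigma(z)\ne0$. If $b\ge2$, flipping one entry of the all-ones matrix preserves its label. If $a\ge2$, the same holds for the negative of that matrix. Hence $W=\emptyset$, which is impossible because both labels occur.
\end{proof}

\begin{lem}\label{lem:cube}
Let $(a,b)$ be large and let $\ell$ be affine. If $\chi_W\ell$ is consistent on $\{\pm1\}^E$, then $\ell=0$.
\end{lem}
\begin{proof}
The map $z\mapsto-z^T$ reverses the labels, so we may assume $b\ge3$. Let $A_i$ be the subcube on which row $i$ is $-1$, and $B_j$ the subcube on which column $j$ is $+1$. If $\ell$ vanishes on $B_j$, it depends only on column $j$. If it vanishes on two of the $B_j$, it is zero.

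Suppose $W$ contains distinct $e,e'$, and take a column $j$ containing neither. On $B_j$ the function $\chi_W\ell$ is nonnegative with mean zero, so $\ell$ vanishes there. Take a column $l\ne j$ not containing $e$. Flipping $z_e$ preserves $B_l$ and $\ell$ but reverses $\chi_W$. So $\ell$ also vanishes on $B_l$.

Suppose $W=\{e\}$. On each $A_i$ or $B_j$ in which $z_e$ is free, the mean of $z_e\ell$ is the coefficient of $z_e$ in $\ell$. Subcubes of both kinds occur, so this coefficient is zero. Then $\ell$ vanishes on at least two of the $B_j$.

Suppose $W=\emptyset$. The sum $\ell(z)+\ell(-z)$ is constant. Taking $z\in A_1\cap(-A_2)$ shows that it is at most zero. So $\ell$ vanishes on $B_j\cap(-B_l)$ whenever $j\neq l$, and it depends only on columns $j$ and $l$. Since $b\ge3$, this forces $\ell=0$.
\end{proof}

\begin{lem}\label{lem:slow}
Let $(a,b)$ be large and $m\ge1$. The following holds for all sufficiently large $N$. If $p:Q_N\to\R$ is consistent and $\Delta_e^m\Delta_{e'}^mp=0$ for all $e\ne e'$, wherever this is defined, then $p=0$.
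\end{lem}
\begin{proof}
Let $\Pi_e$ be interpolation in $x_e$, at the points of $[m]$, by a polynomial of degree less than $m$. These projections commute, and $1-\Pi_e$ has the same kernel as $\Delta_e^m$. The hypothesis therefore gives $(1-\Pi_e)(1-\Pi_{e'})p=0$. Expanding $\prod_e(\Pi_e+(1-\Pi_e))$ yields
\begin{equation}\label{eq:decomp}
p=p_0+\sum_ep_e,\qquad p_0=\Big(\prod_e\Pi_e\Big)p,\qquad p_e=(1-\Pi_e)p,
\end{equation}
where $p_e$ is a polynomial of degree less than $m$ in each variable other than $x_e$.

\textbf{Passing to $\Z^E$.} Fix $e$ and write $x=(t,x')$ with $t=x_e$. No nonzero polynomial $q(x')$ satisfies $\sigma(t,\cdot)q\ge0$ at all integer points. Indeed, we could fill the rest of the row of $e$ (if $t>0$) or of its column (if $t\le0$) while keeping $q$ nonzero, contradicting Lemma~\ref{lem:poly}. Fix a norm on the polynomials of degree less than $m$ in each variable. By compactness of the unit sphere there are $N_0\ge m$ and $c>0$ with the following property: for all $e$, $t$ and such $q$, some integer $x'$ with $\|x'\|_\infty\le N_0$ has $\sigma(t,x')q(x')\le-c\|q\|$.

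Let $N\ge N_0$ and apply this to $q=p_e(t,\cdot)$. Since $p=p_e+\Pi_ep$ is consistent, we get $c\|q\|\le|\Pi_ep(t,x')|$. Together with \eqref{eq:decomp}, this gives
\[
|p(x)|\le K(x)\max_{Q_{N_0}}|p|,
\]
with $K(x)$ independent of $p$ and $N$. If there were counterexamples for arbitrarily large $N$, we could normalize them on $Q_{N_0}$ and take a pointwise convergent subsequence. The limit would be a nonzero consistent $p$ on $\Z^E$ that satisfies \eqref{eq:decomp}.

\textbf{Passing to $\{\pm1\}^E$.} Such a $p$ lies in
\begin{equation}\label{eq:space}
\sum_e\Big(\R^{D_e}\otimes\bigotimes_{e'\ne e}P_{e'}\Big),
\end{equation}
where $D_e=\Z$ and $P_e$ is the space of polynomials of degree less than $m$. One coordinate at a time, we replace $D_e$ by $\{\pm1\}$ and $P_e$ by the span of a single power $z^d$. We show that \eqref{eq:space} continues to contain a nonzero consistent function.

Let $U=\bigotimes_{e'\ne e}P_{e'}$, and let $V\supseteq U$ be the space \eqref{eq:space} formed with the coordinates other than $e$. Then \eqref{eq:space} equals $\R^{D_e}\otimes U+P_e\otimes V$. So the slices $p(t,\cdot)$ span, together with $U$, a finite-dimensional subspace of $V$, on which we fix a norm. Modulo $U$ they depend polynomially on $t$.

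If all slices lie in $U$, choose $t_-\le0<t_+$ whose slices are not both zero, and put $p'(\pm1,\cdot)=p(t_\pm,\cdot)$ and $d=0$. Otherwise let $d$ be the degree in $t$ modulo $U$. Then $\nu(t)=\|p(t,\cdot)\|+\|p(-t,\cdot)\|$ is eventually at least a positive multiple of $t^d$. Let $p'(z,\cdot)$, for $z=\pm1$, be the limit of $p(zt,\cdot)/\nu(t)$ along a common subsequence $t\to\infty$. Then $p'$ is nonzero and consistent, and $p'(z,\cdot)\equiv z^dv$ modulo $U$ for some $v\in V$, as required.

After the last step we have a nonzero consistent function $\chi_W\ell$ with $\ell$ affine. This contradicts Lemma~\ref{lem:cube}.
\end{proof}

For the second case we need sums of exponentials whose bases are operators.

\begin{defn}
Let $\Gamma$ be an abelian group. An \textbf{ordered module} is a totally ordered real vector space $H$ on which $\Gamma$ acts by order-preserving linear maps. A function $G:\Z^E\to H$ \textbf{has $m$ modes} if there are $\gamma_{k,e}\in\Gamma$, for $k\in[m]$ and $e\in E$, such that
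\begin{equation}\label{eq:modes}
\prod_{k=1}^m(S_{e_k}-\gamma_{k,e_k})\,G=0\qquad\text{for all }e_1,\dots,e_m\in E.
\end{equation}
For $m=0$ this means $G=0$.
\end{defn}

For example, a real sum of $m$ exponentials has $m$ modes. We will use three simple observations.
\begin{itemize}
\item[(O1)] By \eqref{eq:modes}, $G$ obeys a reversible recurrence of order $m$ in each coordinate. So all its values lie in the submodule generated by its values on $[m]^E$. If $G\ne0$, we can give any chosen coordinates values in $[m]$, or values in $\{1-m,\dots,0\}$, so that the restriction is nonzero. It again has $m$ modes.
\item[(O2)] A submodule is \emph{convex} if, with $v$, it contains all $v'$ with $|v'|\le|v|$. The quotient by a convex submodule is an ordered module. So is an ultraproduct of ordered modules.
\item[(O3)] Call $\Gamma$ \emph{flat} at $h>0$ if $\beta h\le(1+\eta)h$ for all $\beta\in\Gamma$ and all real $\eta>0$. In that case the elements bounded in absolute value by a real multiple of $h$ form a submodule. On it, $\st(v)=\inf\{c\in\R:v\le ch\}$ is linear, monotone and $\Gamma$-invariant, with $\st(h)=1$. If $\Gamma$ is not flat at $h$, taking a power gives $\beta$ with $\beta h\ge2h$.
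\end{itemize}

\begin{lem}\label{lem:modes}
Given $(a,b)$, the following holds for all sufficiently large $N$, simultaneously for all $\Gamma$ and $H$. If $G:\Z^E\to H$ is nonzero, has $m$ modes and is consistent on $Q_N$, then $m\ge\binom{a+b}{a}$.
\end{lem}
\begin{proof}
Suppose there are counterexamples for infinitely many $N$. We may assume that they share the same $m$ and that $\Gamma$ is free abelian on the symbols $\gamma_{k,e}$. A nonprincipal ultraproduct of them has $m$ modes and is consistent everywhere. It is nonzero on the finite set $[m]^E$, by (O1). So it suffices to treat functions that are consistent on all of $\Z^E$.

We use induction on $a+b$. If $ab=0$, the claim is just $m\ge1$. Let $a,b\ge1$, and choose $\Gamma$, $H$ and a nonzero consistent $G$ with $m$ minimal. Multiplying $G(x)$ by $\prod_e\gamma_{1,e}^{-x_e}$, we may assume $\gamma_{1,e}=1$ for all $e$. We may also assume that the $\gamma_{k,e}$ generate $\Gamma$. Put $h=\max_{[m]^E}|G|>0$.

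If $\Gamma$ is flat at $h$, then $p=\st\circ\,G$ is nonzero and consistent, and $\Delta_e^mp=0$ for all $e$. So $p$ is a polynomial, and Lemma~\ref{lem:poly} gives $a=b=1$. Since $p$ cannot be constant, $m\ge2$, as claimed.

Now assume that $\Gamma$ is not flat at $h$. Among the elements $\gamma_{k,e}^{\pm1}$ choose $\gamma$ with $\gamma h$ largest, and fix the coordinate $e$ to which it belongs. Then $\gamma h\ge(1+\eta)h$ for some real $\eta>0$.

\textbf{Growth rates.} Put $\rho(v)=\inf\{s\in\Z:|v|\le\gamma^sh\}$. By the choice of $\gamma$, the sets $\{\rho<\infty\}$ and $\{\rho=-\infty\}$ are convex submodules. The first contains all values of $G$, and the second does not contain $h$. Passing to their quotient, we may assume that $\rho(v)$ is finite for every $v\ne0$. Nonzero real scalars change $\rho$ by a bounded amount, and a sum of $t$ elements with $\rho\le s$ has $\rho\le s+O(1+\log t)$. For $\beta\in\Gamma$ we have
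\[
\rho(\beta h)+\rho(v)-1\le\rho(\beta v)\le\rho(\beta h)+\rho(v).
\]
So $t\mapsto\rho(\beta^th)$ is additive up to an error of one. Hence there is a real $\theta(\beta)$ with
\[
\rho(\beta^tv)=\theta(\beta)t+\rho(v)+O(1),
\]
uniformly in $t\in\Z$ and $v\ne0$. We have $\theta(1)=0$ and $\theta(\gamma^{\pm1})=\pm1$.

The \emph{rate} of a sequence $u:\Z\to H$ is $\limsup_{t\to\infty}\rho(u(t))/t$. Shifts, linear combinations and the action of $\Gamma$ do not increase the largest rate among finitely many sequences. Writing $S$ for the shift, we claim that
\begin{equation}\label{eq:rate}
u\ne0,\quad\prod_k(S-\beta_k)u=0\qquad\Longrightarrow\qquad\min_k\theta(\beta_k)\le\operatorname{rate}(u)\le\max_k\theta(\beta_k).
\end{equation}
For the lower bound, apply the factors one by one. The last nonzero sequence obtained has the form $\beta_k^tv$. For the upper bound, put $u'=(S-\beta_1)u$. Then $u(t)=\beta_1^tu(0)+\sum_{s=0}^{t-1}\beta_1^{t-1-s}u'(s)$, so $\operatorname{rate}(u)\le\max(\theta(\beta_1),\operatorname{rate}(u'))$. Induction on the number of factors proves \eqref{eq:rate}.

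\textbf{Splitting the modes.} The numbers $\theta(\gamma_{k,e})$, $k\in[m]$, include $0$ and one of $\pm1$. Choose $\tau$ different from all of them so that
\[
K^+=\{k:\theta(\gamma_{k,e})>\tau\}\qquad\text{and}\qquad K^-=\{k:\theta(\gamma_{k,e})<\tau\}
\]
are nonempty. By minimality of $m$, some product $P^-=\prod_{k\in K^-}(S_{e_k}-\gamma_{k,e_k})$ has $P^-G\ne0$. This function is annihilated by $\prod_{k\in K^+}(S_e-\gamma_{k,e})$. By \eqref{eq:rate} it has rate greater than $\tau$ on some line in direction $e$. So $G$ itself has rate greater than $\tau$ on some such line, say $t\mapsto(t,x_0')$. On the other hand, let $P^+=\prod_{k\in K^+}(S_{e_k}-\gamma_{k,e_k})$ be any product over $K^+$. Then $P^+G$ is annihilated by $\prod_{k\in K^-}(S_e-\gamma_{k,e})$, so it has rate less than $\tau$ on every line in direction $e$.

Take a nonprincipal ultrafilter $\mathcal U$ on the positive integers that contains $\{t:\rho(G(t,x_0'))>\tau t\}$. Divide the ultrapower of $H$ by the convex submodule of all $u$ with $\lim_{\mathcal U}\rho(u(t))/t<\tau$. Let $G^+(x')$ be the class of $t\mapsto G(t,x')$. Then $G^+(x_0')\ne0$, the function $G^+$ has $|K^+|$ modes, and $\sigma(1,\cdot)G^+\ge0$. By (O1) we can fill the rest of the row of $e$ with positive entries and keep $G^+$ nonzero. The induction hypothesis gives $|K^+|\ge\binom{a+b-1}{a-1}$.

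Reversing the direction of $t$ replaces $\gamma_{k,e}$ by $\gamma_{k,e}^{-1}$. The same argument, now filling the column of $e$ with nonpositive entries, gives $|K^-|\ge\binom{a+b-1}{a}$. The two bounds add up to $\binom{a+b}{a}$.
\end{proof}

Ordered modules arise from the following standard extension argument. Let $R_+$ be the set of nonzero elements of the group ring $\R[\Gamma]$ with nonnegative coefficients.

\begin{lem}\label{lem:order}
Let $M$ be an $\R[\Gamma]$-module. Let $P\subset M\setminus\{0\}$ be closed under addition and under multiplication by $R_+$. Then there is a homomorphism $\pi$ from $M$ to an ordered module with $\pi(p)>0$ for all $p\in P$.
\end{lem}
\begin{proof}
By Zorn's lemma, choose a maximal set $K\supseteq P\cup\{0\}$ that has the same two closure properties and is disjoint from $-P$. Suppose that neither $v$ nor $-v$ lies in $K$. By maximality, $c+rv=-p$ and $c'-r'v=-p'$ for some $c,c'\in K$, $r,r'\in R_+$ and $p,p'\in P$. Since $\Gamma$ is abelian, $r'c+rc'=-(r'p+rp')$, a contradiction. So $K\cup(-K)=M$. The quotient $M/(K\cap(-K))$, ordered by $K$, is the required module.
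\end{proof}

Now let $E=[L_1]\times[L_2]$ and $n=L_1L_2$. To treat all weights at once, we make them indeterminates. Give each node $k\in[m]$ a \emph{leading coordinate} $e(k)\in E$, and put
\begin{equation}\label{eq:w}
w_k=\mathbf 1_{e(k)}+\sum_{e\ne e(k)}\omega_{k,e}\mathbf 1_e .
\end{equation}
Let $\mathcal O$ be the ring of real rational functions of the $\omega_{k,e}$ that are defined at $\omega=0$. Let $\Lambda\subset\mathcal O^E$ be the additive group of vectors that vanish at $\omega=0$. Its elements play the role of the tiny translations. Let $M$ be the real vector space with basis $\langle k,u\rangle$, where $k\in[m]$ and $u\in\mathcal O$. The symbol $\langle k,u\rangle$ stands for the output of node $k$ on input $u$.

\begin{lem}\label{lem:config}
Let $(L_1,L_2)$ be large and $n\le m<\frac12\binom{L_1+L_2}{L_1}$. For every choice of leading coordinates there is a finite nonempty list of triples $(c_s,x_s,\lambda_s)$, with $c_s>0$, $x_s\in\Z^E$, $\sigma(x_s)\ne0$ and $\lambda_s\in\Lambda$, such that
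\begin{equation}\label{eq:config}
\sum_sc_s\,\sigma(x_s)\,\big\langle k,w_k^T(x_s+\lambda_s)\big\rangle=0\qquad\text{for all }k\in[m].
\end{equation}
\end{lem}
\begin{proof}
Let $\Lambda$ act on $M$ by $T^\lambda\langle k,u\rangle=\langle k,u+w_k^T\lambda\rangle$. For each list as in the statement, sum the left side of \eqref{eq:config} over $k$, and let $P$ be the set of all these sums. We must show that $0\in P$. Suppose not. Lemma~\ref{lem:order} gives a homomorphism $\pi:M\to H$ that is positive on $P$. For $x\in\Z^E$ put
\[
F_k(x)=\pi\langle k,w_k^Tx\rangle,\qquad F=\sum_kF_k .
\]
Then $\sigma(x)F(x)>0$ whenever $\sigma(x)\ne0$. With $\Lambda_k=\{\lambda\in\Lambda:w_k^T\lambda=0\}$ we have:
\begin{itemize}
\item[(a)] $T^\mu F_k=F_k$ for $\mu\in\Lambda_k$.
\item[(b)] $S_eF_k=\gamma_{k,e}F_k$ for $e\ne e(k)$, where $\gamma_{k,e}=T^\lambda$ with $\lambda=\omega_{k,e}\mathbf 1_{e(k)}$.
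\item[(c)] $\Lambda_k+\Lambda_l=\Lambda$ if $e(k)\ne e(l)$.
\end{itemize}
The first two are immediate. For (c), the minor $1-\omega_{k,e(l)}\omega_{l,e(k)}$ is invertible in $\mathcal O$. So some $u\in\mathcal O^E$ has $w_k^Tu=1$ and $w_l^Tu=0$. Then $\lambda-(w_k^T\lambda)u\in\Lambda_k$ and $(w_k^T\lambda)u\in\Lambda_l$.

Let $m_e$ be the number of nodes with leading coordinate $e$. We claim that for all nonempty $I\subseteq[L_1]$ and $J\subseteq[L_2]$, of sizes $a$ and $b$,
\begin{equation}\label{eq:claim}
m+\sum_{e\in I\times J}m_e\ge\binom{a+b}{a}.
\end{equation}
For the full matrix this reads $2m\ge\binom{L_1+L_2}{L_1}$, which is the desired contradiction.

We use induction on $a+b$. If $(a,b)$ is not large, the right side is at most $\max(L_1+1,L_2+1,6)\le n\le m$. So let $(a,b)$ be large. Fix $x_{ij}=1$ for $i\notin I$, and $x_{ij}=0$ for $i\in I$, $j\notin J$. We regard $F$ as a function on $\Z^{I\times J}$, which carries the labelling of size $(a,b)$. Take $N\ge m$ large enough for Lemma~\ref{lem:slow}, and for Lemma~\ref{lem:modes} in the sizes $(a,b)$, $(a-1,b)$ and $(a,b-1)$. Put $h=\max_{Q_N}|F|>0$.

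\textbf{The action is not flat at $h$.} For distinct $e,e'\in I\times J$, property (b) gives
\begin{equation}\label{eq:annihilate}
\prod_{k:\,e(k)\ne e}(S_e-\gamma_{k,e})\prod_{k:\,e(k)=e}(S_{e'}-\gamma_{k,e'})\,F=0 .
\end{equation}
If the action were flat, then $p=\st\circ\,F$ would be a nonzero consistent function on $Q_N$ with $\Delta_e^{m-m_e}\Delta_{e'}^{m_e}p=0$. This contradicts Lemma~\ref{lem:slow}. So $T^{\lambda_0}h\ge2h$ for some $\lambda_0$. It follows that
\[
H_0=\{v\in H:|v|\le T^\lambda h\text{ for all }\lambda\in\Lambda\}
\]
is a convex submodule that does not contain $h$.

\textbf{Isolating one leading coordinate.} Call $k$ \emph{removable} if for every $\lambda\in\Lambda$ there is $\mu\in\Lambda_k$ with $T^\mu h\le T^\lambda h$. Suppose that $k$ and $l$ are not removable, as witnessed by $\lambda$ and $\lambda'$, and that $e(k)\ne e(l)$. By (c), write $\lambda+\lambda'=\mu+\mu'$ with $\mu\in\Lambda_k$ and $\mu'\in\Lambda_l$. Then $T^{\mu+\mu'}h>T^{\mu+\lambda'}h>T^{\lambda+\lambda'}h$, which is absurd. Hence there is $e\in E$ such that every $k$ with $e(k)\ne e$ is removable.

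Using $\lambda_0$ and the finiteness of $Q_N$, choose $\lambda$ with $2^{m+1}T^\lambda h\le|F(x)|$ for all $x\in Q_N$ with $F(x)\notin H_0$. In particular $T^\lambda h\le h$. For each $k$ with $e(k)\ne e$ choose $\mu_k\in\Lambda_k$ with $T^{\mu_k}h\le T^\lambda h$, and put
\[
G=\prod_{k:\,e(k)\ne e}(1-T^{\mu_k})\,F .
\]
Let $x\in Q_N$. If $F(x)\in H_0$, then $G(x)\in H_0$. Otherwise, expanding the product gives
\[
|G(x)-F(x)|\le2^mT^\lambda h\le\tfrac12|F(x)|.
\]
So $G$, taken modulo $H_0$, is nonzero and consistent on $Q_N$. By (a), only the $m_e$ nodes with leading coordinate $e$ contribute to $G$. By (b), $G$ has $m_e$ modes once $x_e$ is fixed.

\textbf{Counting.} If $e\notin I\times J$, then $x_e$ is already fixed. Lemma~\ref{lem:modes} gives $m\ge m_e\ge\binom{a+b}a$, and \eqref{eq:claim} follows. Otherwise let $e=(i,j)$, and fix $x_e=t$ with $|t|\le N$ so that $G$ remains nonzero modulo $H_0$. If $t>0$, fill the rest of row $i$ with positive entries using (O1). Lemma~\ref{lem:modes} gives $m_e\ge\binom{a+b-1}{a-1}$. Adding \eqref{eq:claim} for $(I,J\setminus\{j\})$, whose sum does not include $m_e$, proves the claim. If $t\le0$, fill column $j$ with nonpositive entries to get $m_e\ge\binom{a+b-1}{a}$, and add \eqref{eq:claim} for $(I\setminus\{i\},J)$.
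\end{proof}

Real weights can always be brought into the form \eqref{eq:w} by a positive diagonal matrix. Such a matrix preserves $\sigma$.

\begin{lem}\label{lem:scale}
Given $m$, $R\ge1$ and $0<\eta<1$, there is a finite set $\mathcal D$ of diagonal $n\times n$ matrices, with diagonal entries in $(0,1/R]$, that has the following property. For all nonzero $v_1,\dots,v_m\in\R^E$ there is $D\in\mathcal D$ such that each $Dv_k$ is a multiple of a real vector \eqref{eq:w} with all $|\omega_{k,e}|\le\eta$.
\end{lem}
\begin{proof}
Take $D_q=R^{-1}\operatorname{diag}(\eta^{3q},\eta^{6q},\dots,\eta^{3nq})$ for $q=0,\dots,mn^2$. The absolute ratio of two given nonzero entries of $D_qv_k$ lies in $[\eta,1/\eta]$ for at most one $q$. So some $q$ avoids this interval for all $k$ and all pairs of entries.
\end{proof}

We can now prove the lower bound. For $F:\R^E\to\R$, let $\Err(F)$ be the set of $x\in[-1,1]^E$ that $F$ misclassifies, meaning that $\sigma(x)\ne0$ and $\sigma(x)F(x)\le0$.

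\begin{thm}\label{thm:lower}
Let $m<\frac12\binom{L_1+L_2}{L_1}$. There is $\varepsilon>0$ such that $\Err(F)$ has outer Lebesgue measure at least $\varepsilon$ for every function
\[
F(x)=c_0+\sum_{k=1}^mg_k(v_k^Tx),
\]
where the vectors $v_k$ and the functions $g_k:\R\to\R$ are arbitrary. Consequently, $N_f(L_1,L_2)\ge\frac12\binom{L_1+L_2}{L_1}$ for every tame $f$.
\end{thm}
\begin{proof}
First let $m<n$. This is always the case if $(L_1,L_2)$ is not large. Choose $v$ orthogonal to all $v_k$, scaled so that $v_{ij}=\|v\|_\infty=\frac14$ for some $(i,j)$. Consider all $x$ with $x_{ij}\in(-\frac14,0)$, the rest of row $i$ in $(-\frac34,-\frac12)$, and all other entries in $(\frac12,\frac34)$. Then $\sigma(x)=-1$, $\sigma(x+v)=1$ and $F(x)=F(x+v)$. So $\varepsilon=4^{-n}/2$ works.

Now let $m\ge n$. Fix a list from Lemma~\ref{lem:config} for each of the finitely many choices of leading coordinates. Let $K$ bound their lengths, and let $R$ bound all $1+\|x_s\|_\infty$. Choose $\eta\in(0,1)$ so that all $\lambda_s(\omega)$ are defined and satisfy $\|\lambda_s(\omega)\|_\infty\le\frac18$ for real $\omega$ with $\|\omega\|_\infty\le\eta$. Take $\mathcal D$ from Lemma~\ref{lem:scale}. None of these choices depends on $F$.

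We may assume $v_k\ne0$, since $g_k$ is allowed to be constant. For some $D\in\mathcal D$ and some such $\omega$ we then have $F(Dx)=\sum_k\tilde g_k(w_k(\omega)^Tx)$, with $c_0$ absorbed in $\tilde g_1$. Let $y\in Y=[-\frac58,-\frac38]^E$. Replace $\langle k,u\rangle$ in \eqref{eq:config} by the number $\tilde g_k(w_k(\omega)^Ty+u(\omega))$, and sum over $k$. This gives
\[
\sum_sc_s\,\sigma(x_s)\,F\big(D(x_s+\lambda_s(\omega)+y)\big)=0 .
\]
The entries of $\lambda_s(\omega)+y$ lie in $(-1,0)$. So the point at which $F$ is evaluated in term $s$ has label $\sigma(x_s)$, and it lies in $[-1,1]^E$. At least one of these points belongs to $\Err(F)$. Thus $K$ translates of $\Err(F)$ cover $DY$, and $\varepsilon=4^{-n}K^{-1}\min_{D\in\mathcal D}\det D$ works.

Finally, let $f$ be tame. By (T2), some finite set meets $\Err(F)$ for every $f$-network $F$ with $m$ nodes. Its points with labels $-1$ and $+1$ form sets of type $(L_1,L_2)$ that no such network separates.
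\end{proof}

\section{The choice of activation function}\label{sec:dich}

Theorem~\ref{thm:upper} relies on exponentials. We now show that they cannot be avoided. The next lemma is in the spirit of the growth dichotomy of \citet{miller1994}.

\begin{lem}\label{lem:harnack}
Let $f$ be tame, $m<r(f)$ and $\delta>0$. There is a constant $K$ such that, for every $f$-network $\phi:\R\to\R$ with $m$ nodes, the set of $t$ with
\begin{equation}\label{eq:jump}
|\phi(t+1)-\phi(t)|>\delta|\phi(t)|
\end{equation}
has measure at most $K$.
\end{lem}
\begin{proof}
Suppose not, and fix $\kappa>0$. By (T1), a bounded number of points cut $\R$ into intervals on each of which the following hold. The function $\phi$ is $C^2$, and $\phi$ and $\phi'$ have constant sign, possibly zero. Inequality \eqref{eq:jump} holds everywhere or nowhere. If $\phi'\ne0$, then $\psi=\phi/\phi'$ satisfies $|\psi'|\le\kappa$ everywhere or nowhere.

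Put $c=1/\log(1+\delta)$. For some $\phi$, one of these intervals contains a closed interval $J$ of length $4c/\kappa+4$ on which \eqref{eq:jump} holds. Neither $\phi$ nor $\phi'$ vanishes on $J$. For $[t,t+1]\subseteq J$, inequality \eqref{eq:jump} gives $|\int_t^{t+1}\psi(u)^{-1}\,du|\ge1/c$. So every such unit interval contains a point where $|\psi|\le c$. Comparing the two ends of $J$ rules out $|\psi'|>\kappa$, and hence $|\psi'|\le\kappa$ on $J$.

Choose $t_0$ within distance one of the midpoint of $J$ with $|\psi(t_0)|\le c$. Then
\[
\phi_\kappa(s)=\phi(t_0+\psi(t_0)s)/\phi(t_0)
\]
is an $f$-network with $m$ nodes, and $\phi_\kappa(0)=1$. For $|s|\le1/(2\kappa)$ we have
\[
(\log\phi_\kappa)'(s)=\frac{\psi(t_0)}{\psi(t_0+\psi(t_0)s)}\in\left[\frac1{1+\kappa|s|},\frac1{1-\kappa|s|}\right].
\]
So $\phi_\kappa\to\exp$ pointwise as $\kappa\to0$. This contradicts $m<r(f)$.
\end{proof}

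\begin{thm}\label{thm:main}
Let $f$ be a tame activation function.
\begin{itemize}
\item[(i)] If $r(f)<\infty$, then for all $L_1,L_2\ge1$,
\[
\frac12\binom{L_1+L_2}{L_1}\le N_f(L_1,L_2)\le r(f)\left(\binom{L_1+L_2}{L_1}-1\right).
\]
\item[(ii)] If $r(f)=\infty$, then $N_f(L_1,L_2)=\infty$ whenever $L_1,L_2\ge2$ and $L_1+L_2\ge5$.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (ii), fix $m\ge1$. By (T2) it suffices to bound the volume of $\Err(F)$ away from zero, uniformly over $f$-networks $F$ with $m$ nodes.

Take $N\ge m$ as in Lemma~\ref{lem:slow}. By compactness there is $\delta>0$ such that every consistent $p:Q_N\to\R$ with $\max|p|=1$ satisfies
\begin{equation}\label{eq:robust}
\max_{e\ne e'}\|\Delta_e^m\Delta_{e'}^mp\|_\infty>4^m\delta .
\end{equation}
Let $R=N+1$, let $\eta>0$ be small, and take $\mathcal D$ from Lemma~\ref{lem:scale}. For some $D\in\mathcal D$, the $f$-network $\tilde F(x)=F(Dx)$ is a sum of $m$ ridge functions with real directions \eqref{eq:w} and $\|\omega\|_\infty\le\eta$. It satisfies \eqref{eq:annihilate}, where $\gamma_{k,e}$ now denotes translation by $\omega_{k,e}\mathbf 1_{e(k)}$. Expanded, this identity says that the $2^m$ signed terms of $\Delta_e^{m-m_e}\Delta_{e'}^{m_e}\tilde F$ sum to zero once the argument of each is displaced by a certain vector. Let $V$ be the set of these vectors, over all $e\ne e'$. Then $|V|\le n^22^m$, and each has length at most $m\eta$.

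Let $v\in V$ be nonzero. Apply Lemma~\ref{lem:harnack} to the functions $t\mapsto\tilde F(u+tv)$. By Fubini's theorem, the inequality
\begin{equation}\label{eq:stable}
|\tilde F(u+v)-\tilde F(u)|\le\delta|\tilde F(u)|
\end{equation}
fails on a subset of $[-R,R]^E$ of volume at most $K'\|v\|$, where $K'$ is independent of $F$ and $\eta$. Let $Y=[-\frac58,-\frac38]^E$. We can therefore fix $\eta$, independently of $F$, such that the following holds on at least half of $Y$ by volume: the point $y$ satisfies \eqref{eq:stable} at $u=x+y$ for all $x\in Q_N$ and $v\in V$.

Take such a $y$, and suppose that $\tilde F$ misclassifies no point of $Q_N+y$. Then $p(x)=\tilde F(x+y)$ is nonzero and consistent on $Q_N$. Normalize it to $\max|p|=1$. The displaced identity and \eqref{eq:stable} give $\|\Delta_e^{m-m_e}\Delta_{e'}^{m_e}p\|_\infty\le2^m\delta$. Taking $m$ more differences contradicts \eqref{eq:robust}. So $D(Q_N+y)$ meets $\Err(F)$ for every such $y$. Hence $\Err(F)$ has volume at least $4^{-n}(2|Q_N|)^{-1}\min_{D\in\mathcal D}\det D$.
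\end{proof}

\section{Corollaries for common activation functions}\label{sec:cor}

By Theorem~\ref{thm:main}, it remains to compute $r(f)$, which is a problem in one variable.

\begin{cor}\label{cor:smooth}
The bounds \eqref{eq:main} hold for the sigmoid, tanh, softplus, ELU, SiLU and GELU. They also hold for every positive tame $f$ with $\lim_{t\to-\infty}f(t)/f(t+d)<1$ for some $d>0$.
\end{cor}
\begin{proof}
We show that $r(f)=1$ in each case. All limits are for $s\to\infty$.

\textbf{Sigmoid, softplus and SiLU.} Here $f(t-s)/f(-s)\to\exp(t)$.

\textbf{Hyperbolic tangent and ELU.} The sigmoid equals $\frac12+\frac12\tanh(t/2)$. For the ELU, $\exp(s)(f(t-s)+1)=\exp(t)$ as soon as $s\ge t$.

\textbf{GELU.} We have $f(u)\sim-\exp(-u^2/2)/\sqrt{2\pi}$ as $u\to-\infty$. So $f(t/s-s)/f(-s)\to\exp(t)$.

\textbf{The ratio condition.} The network $\phi(t)=f(dt)$ satisfies \eqref{eq:jump} on a half-line for some $\delta>0$. Lemma~\ref{lem:harnack} then excludes $r(f)>1$.
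\end{proof}

The ratio $f(t)/f(t+d)$ is the quantity that drives the construction of \citet{troost2018}. With two layers it only has to be small somewhere, which can be arranged by scaling the weights. Corollary~\ref{cor:smooth} shows that one layer is enough when its limit is below one.

\begin{cor}\label{cor:relu}
Let $f$ be semialgebraic, for instance the ReLU, a power of the ReLU, the leaky ReLU, the threshold function or the softsign $t/(1+|t|)$. Then $N_f(L_1,L_2)=\infty$ for all large pairs. For the ReLU, $N_f(L_1,L_2)$ is finite exactly when $\min(L_1,L_2)=1$ or $L_1=L_2=2$.
\end{cor}
\begin{proof}
By the Tarski--Seidenberg theorem, the graphs of the $f$-networks $\phi:\R\to\R$ with $r$ nodes are described by a bounded number of polynomials of bounded degree. A graph has empty interior, so each $\phi$ satisfies an identity $q(t,\phi(t))=0$ with $q\ne0$ of bounded degree. If such networks converged to $\exp$, we could normalize the polynomials and pass to a limit. This would make $\exp$ algebraic. So $r(f)=\infty$, and Theorem~\ref{thm:main}(ii) applies.

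Now let $f$ be the ReLU, and take $\ell_{ij}$ as in the proof of Theorem~\ref{thm:upper}. If $L_1=1$, then $\sum_jf(\ell_{1j})-c$ separates the data for small $c>0$, as in \citet{an2015}. The case $L_2=1$ is symmetric. If $L_1=L_2=2$, consider
\[
K\sum_{i,j}\sgn(\ell_{ij})+|\ell_{11}-\ell_{12}+\ell_{21}-\ell_{22}|-|\ell_{11}+\ell_{12}-\ell_{21}-\ell_{22}| .
\]
The sum of signs is at most zero on $X_1$ and at least zero on $X_2$. Where it vanishes on $X_1$, one row of $(\ell_{ij})$ is negative and the other is positive, so the second absolute value is strictly the larger. Where it vanishes on $X_2$, the first is strictly the larger. So the function separates the data for large $K$. On finite data, each sign and each absolute value takes two ReLU nodes, so twelve nodes suffice.
\end{proof}

\section{Conclusion}\label{sec:concl}

The known bound for two hidden layers does not distinguish the common activation functions. One hidden layer distinguishes them sharply. For the type $(6,6)$, which \citet{troost2018} report for two MNIST classes, two layers need at most $42$ nodes. In the worst case over all data of that type, one sigmoid layer needs between $462$ and $923$ nodes, and no fixed number of ReLU nodes is enough. The deciding property is the ability to approximate the exponential function with a bounded number of nodes. The tanh and the softsign, for example, are both bounded, increasing and S-shaped, but they fall on opposite sides. No tame activation function improves on the sigmoid by more than a factor of two.

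These are worst-case results about which networks exist, and a particular dataset may need far fewer nodes. The construction in Theorem~\ref{thm:upper} can use very large weights, and we make no claim about training or generalization. The hard datasets lie in dimension $L_1L_2$. They come from compactness arguments, so the proofs give no explicit bound on their size or on the constant $\varepsilon$ in Theorem~\ref{thm:lower}. Finding such bounds is open, as is closing the factor of two in \eqref{eq:main}.

\end{document}
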